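# A short proof of consistency for the Gabor frame estimator of spot volatility with Lévy price jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dare & Fengler (2017a) that the thresholded Gabor frame estimator converges to the spot variance path in $L^2[0,1]$, in probability. The price is an Itô semimartingale whose jump measure is Poisson, possibly of infinite activity, and it is sampled on a grid of mesh $1/n$. The proof rests on Parseval's identity, the orthogonality of martingale differences, and one inequality between real numbers. It needs less than the original statement. The window need only be continuous, the drift and the spot variance need only have square integrable paths, and the conditions on the threshold and the frequency cutoff are weaker.

---

A global estimator of volatility uses discrete price observations to recover the whole path of the spot variance $\sigma^2$. Dare & Fengler (2017a) construct one that tolerates jumps. Following Mancini (2009), they discard every squared return above a threshold $u_n\downarrow0$. From the remaining returns they estimate the Gabor coefficients of $\sigma^2$ up to a frequency $H_n\uparrow\infty$. Their main result, Proposition 4.1, concerns a Lipschitz window, càdlàg drift, continuous volatility and a Poisson jump measure with intensity $\nu$. It asserts convergence in $L^2[0,1]$, in probability, provided that

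$$
\frac{H_n\log n}{nu_n}\to0
\quad\text{and}\quad
H_n^2\rho_n\to0,
\qquad
\rho_n:=\int_{[0,1]\times\mathbb R}(x^2\wedge u_n^{1/2})\,\nu(dt,dx).
\tag{DF}
$$

Their argument works in the supremum norm and passes from continuous prices to finitely many jumps and then to infinitely many. The last stage splits each coefficient error into four parts and subdivides these according to which components of the price cross the threshold. It also draws on Lévy's modulus of continuity and on results of Mancini (2009). A revision (Dare & Fengler, 2017b) allows discontinuous volatility. We have seen only its abstract, so our comparisons refer to the June manuscript. We know of no proof by other authors.

Series estimators of volatility go back to Genon-Catalot et al. (1992) and Malliavin & Mancino (2002), who treat continuous prices. In the presence of jumps, Cuchiero & Teichmann (2015) prove pointwise consistency of a Fourier–Fejér estimator, and Mancini et al. (2015) study estimators based on delta sequences. We do not use these results.

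Our proof starts from the fact that the estimator is a linear combination of deterministic functions of $L^2$ norm $O(H_n^{1/2})$, weighted by the truncated squared returns. The weights may therefore be changed at will, as long as the total absolute change is $o_P(H_n^{-1/2})$. We replace them by the squared increments of $\int\sigma\,dW$. This removes the drift, the jumps and the threshold in one step, without deciding which returns contain a jump. What remains is a martingale sum and a Fourier partial sum. In place of (DF), the argument needs only

$$
H_n\Big(\frac1n+\frac1{(nu_n)^2}+\rho_n\Big)\to0 .
$$

The ingredients have precedents. Comparing truncated and continuous squared increments by a deterministic inequality, and then estimating truncated moments of the jump part, is a standard method for integrated volatility; see Jacod (2008), Jacod & Protter (2012) and the exposition in Bibinger (2024). Our variance calculation is the usual one for projection estimators. The multipliers in Lemma 2.1 are attenuation factors, familiar from numerical Fourier analysis (Gautschi, 1972). Our contribution is to combine these devices into a direct proof.

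Section 1 describes the prices, and Section 2 proves the one fact about Gabor frames that we need. Section 3 treats the continuous martingale part. Section 4 proves the theorem and adds a variant for time-homogeneous jumps. Section 5 concludes.

## 1 Prices

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion. Let $\mu$ be a Poisson random measure on $\mathbb R_+\times\mathbb R$ with deterministic intensity $\nu(dt,dx)=F_t(dx)\,dt$. We write $\psi*\nu_t$ for the integral of $\psi$ over $[0,t]\times\mathbb R$ against $\nu$, and likewise for $\mu$ and $\mu-\nu$. We assume $(x^2\wedge1)*\nu_1<\infty$. The price is

$$
X=X_0+B+M+x\mathbf 1_{\{|x|\le1\}}*(\mu-\nu)+x\mathbf 1_{\{|x|>1\}}*\mu,
\tag{1.1}
$$

where $B_t=\int_0^tb_s\,ds$ and $M_t=\int_0^t\sigma_s\,dW_s$.

**1.1 Assumption** *The processes $b$ and $\sigma$ are progressively measurable, and $\int_0^1(b_s^2+\sigma_s^4)\,ds<\infty$ almost surely.*

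Assumption 3.1 of Dare & Fengler (2017a) makes the paths of $b$ and $\sigma$ bounded on $[0,1]$, so it implies ours. No independence between the coefficients and $(W,\mu)$ is required.

The observation times are $t_i=i/n$, $0\le i\le n$. Put $I_i=(t_i,t_{i+1}]$ and $\Delta_iZ=Z_{t_{i+1}}-Z_{t_i}$ for any process $Z$. Sums over $i$ run from $0$ to $n-1$. The norm of $L^2[0,1]$ is $\|\cdot\|$, and $C$ denotes constants independent of $n$ and $i$.

We use the following textbook facts from stochastic calculus.

- A continuous local martingale $L$ with $L_0=0$ satisfies the Burkholder–Davis–Gundy inequality $EL_1^4\le CE\langle L\rangle_1^2$. If the right side is finite, $L^2-\langle L\rangle$ is a martingale on $[0,1]$.
- For Borel $D$ we have $E\mu(D)=\nu(D)$. For deterministic $\psi\in L^2(\nu)$ we have the isometry $E(\psi*(\mu-\nu)_1)^2=\psi^2*\nu_1$.

## 2 Frames

The frames are those of Dare & Fengler (2017a). Let $g$ be a continuous function on $\mathbb R$ that is nonzero exactly on a bounded interval $(r_1,r_2)$. Fix $0<a<1/(r_2-r_1)$ and $0<\beta<r_2-r_1$, and set

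$$
G(t)=a^{-1}\sum_{k\in\mathbb Z}|g(t-k\beta)|^2,\qquad \tilde g=g/G .
$$

The function $G$ is continuous, positive and $\beta$-periodic, so $\tilde g$ is continuous and has the same support as $g$. Let $g_{h,k}(t)=e^{2\pi\mathrm ihat}g(t-k\beta)$, and define $\tilde g_{h,k}$ from $\tilde g$ in the same way. For positive integers $H_n$, put

$$
\Theta_n=\{(h,k)\in\mathbb Z^2:|h|\le H_n,\ |k|\le K_0\},\qquad K_0=\lceil(1+|r_1|+|r_2|)/\beta\rceil .
$$

To pass to ordinary Fourier series, write

$$
g_k(t)=g(t-k\beta),\qquad \varphi_k(t)=a^{-1}\overline{\tilde g(t-k\beta)},\qquad e_h(t)=a^{1/2}e^{2\pi\mathrm ihat}.
$$

If $|k|>K_0$, then $g_k$ vanishes on $[0,1]$. The definition of $G$ therefore gives

$$
\sum_{|k|\le K_0}g_k\varphi_k=1\quad\text{on }[0,1].
\tag{2.2}
$$

Since $r_2-r_1<1/a$, the common support of $g_k$ and $\varphi_k$ lies in an open interval $J_k$ of length $1/a$. The $e_h$ form an orthonormal basis of $L^2(J_k)$, and

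$$
\|g_kp\|\le\|g\|_\infty\|p\|_{L^2(J_k)},\qquad p\in L^2(J_k).
\tag{2.3}
$$

The estimators below are linear combinations of the deterministic functions

$$
\kappa_i:=\sum_{(h,k)\in\Theta_n}\overline{\tilde g_{h,k}(t_i)}\,g_{h,k}
=\sum_{|k|\le K_0}\varphi_k(t_i)\,g_k\sum_{|h|\le H_n}\overline{e_h(t_i)}\,e_h .
\tag{2.4}
$$

**2.1 Lemma** *We have $\|\kappa_i\|\le CH_n^{1/2}$. If $H_n\to\infty$ and $H_n=o(n)$, then for every $f\in L^2[0,1]$,*

$$
\sum_i\Big(\int_{I_i}f\Big)\kappa_i\to f\quad\text{in }L^2[0,1].
$$

*Proof.* The inner sum in (2.4) has norm $(a(2H_n+1))^{1/2}$ in $L^2(J_k)$, so the first claim follows from (2.3).

For the second, extend $f$ by zero, fix $k$, and consider the step function

$$
f_n=\sum_i\varphi_k(t_i)\Big(n\int_{I_i}f\Big)\mathbf 1_{I_i}.
$$

The averages of $f$ over the cells $I_i$ converge to $f$ in $L^2$. This is clear for continuous $f$ and extends by density, because averaging is a contraction. Since $\varphi_k$ is bounded and uniformly continuous, $f_n\to\varphi_kf$ in $L^2$.

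For large $n$, the function $f_n$ vanishes outside $J_k$, and its Fourier coefficients there are

$$
\langle f_n,e_h\rangle=m_h\sum_i\varphi_k(t_i)\overline{e_h(t_i)}\int_{I_i}f,
\qquad m_h:=n\int_0^{1/n}e^{-2\pi\mathrm ihat}\,dt .
$$

As $|m_h-1|\le\pi a|h|/n$, we have $\eta_n:=\max_{|h|\le H_n}|m_h^{-1}-1|\to0$. By (2.4), the index $k$ contributes $g_kp_n$ to $\sum_i(\int_{I_i}f)\kappa_i$, where

$$
p_n=\sum_{|h|\le H_n}m_h^{-1}\langle f_n,e_h\rangle e_h .
$$

Let $S_n$ be the orthogonal projection of $L^2(J_k)$ onto the span of $\{e_h:|h|\le H_n\}$. Parseval's identity gives

$$
\|p_n-S_nf_n\|_{L^2(J_k)}\le\eta_n\|f_n\|_{L^2(J_k)}\to0 .
$$

The $S_n$ are contractions converging strongly to the identity, so $S_nf_n\to\varphi_kf$. Hence $p_n\to\varphi_kf$ in $L^2(J_k)$, and $g_kp_n\to g_k\varphi_kf$ by (2.3). Now sum over $|k|\le K_0$ and use (2.2). $\square$

## 3 Volatility estimation: the continuous part

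From now on, $y_i=\Delta_iM$. The next result says that any weights close enough to the $y_i^2$ give a consistent estimator.

**3.1 Proposition** *Under Assumption 1.1,*

$$
\sum_iy_i^4=O_P(1/n),\qquad\sum_iy_i^2=O_P(1).
\tag{3.5}
$$

*Suppose also that $H_n\to\infty$, that $H_n=o(n)$, and that the random variables $Y_i=Y_{n,i}$ satisfy*

$$
\sum_i|Y_i-y_i^2|=o_P(H_n^{-1/2}).
\tag{3.6}
$$

*Then $\|\sum_iY_i\kappa_i-\sigma^2\|\to0$ in probability.*

*Proof.* Let $q_i=\int_{I_i}\sigma_s^2\,ds$. Suppose first that $\int_0^1\sigma_s^4\,ds\le\ell$ for a constant $\ell$. Then $\sum_iq_i^2\le\ell/n$ by Cauchy–Schwarz, and so $\sum_iEy_i^4\le C\ell/n$ by Burkholder–Davis–Gundy. The variables $y_i^2-q_i$ are square integrable martingale differences, and the $\kappa_i$ are deterministic. Therefore

$$
E\Big\|\sum_i(y_i^2-q_i)\kappa_i\Big\|^2=\sum_iE(y_i^2-q_i)^2\,\|\kappa_i\|^2\le C\ell H_n/n .
$$

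In general, set $\sigma$ to zero after $\int_0^t\sigma_s^4\,ds$ reaches $\ell$. This changes nothing on the event $\{\int_0^1\sigma_s^4\,ds<\ell\}$, whose probability tends to one as $\ell\to\infty$. Thus

$$
\sum_iy_i^4=O_P(1/n),\qquad\Big\|\sum_i(y_i^2-q_i)\kappa_i\Big\|^2=O_P(H_n/n).
\tag{3.7}
$$

Since $\sum_iy_i^2\le(n\sum_iy_i^4)^{1/2}$, this proves (3.5). Finally,

$$
\sum_iY_i\kappa_i-\sigma^2=\sum_i(Y_i-y_i^2)\kappa_i+\sum_i(y_i^2-q_i)\kappa_i+\Big(\sum_iq_i\kappa_i-\sigma^2\Big).
$$

The first term has norm at most $CH_n^{1/2}\sum_i|Y_i-y_i^2|=o_P(1)$. The second has norm $o_P(1)$ by (3.7). The third tends to zero almost surely, by Lemma 2.1 applied to each path of $\sigma^2$. $\square$

**3.1 Remark** If $\nu=0$, the untruncated weights $Y_i=(y_i+\Delta_iB)^2$ satisfy $\sum_i|Y_i-y_i^2|=O_P(n^{-1/2})$. This follows from Cauchy–Schwarz, (3.5) and $\sum_i(\Delta_iB)^2\le n^{-1}\int_0^1b_s^2\,ds$. So the estimator for continuous prices is consistent whenever $H_n\to\infty$ and $H_n=o(n)$. Proposition 3.1 of Dare & Fengler (2017a) asks for $H_n=o(n^{1/2})$.

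## 4 Volatility estimation: prices with jumps

Given thresholds $u_n>0$, put $Y_i=(\Delta_iX)^2\mathbf 1_{\{(\Delta_iX)^2\le u_n\}}$. The estimator of Dare and Fengler is

$$
V_n=\sum_{(h,k)\in\Theta_n}\Big(\sum_i\overline{\tilde g_{h,k}(t_i)}\,Y_i\Big)g_{h,k}=\sum_iY_i\kappa_i .
$$

It remains to check (3.6) for these weights.

### 4.1 Lévy jumps of finite or infinite activity

**4.1 Lemma** *Let $y,z\in\mathbb R$, $u>0$ and $w=|z|\wedge u^{1/2}$. Then*

$$
\big|(y+z)^2\mathbf 1_{\{(y+z)^2\le u\}}-y^2\big|\le2|y|w+4w^2+16y^4/u .
$$

*Proof.* If $|y|$ and $|z|$ are both at most $u^{1/2}/2$, the left side is $|2yz+z^2|\le2|y|w+w^2$. Otherwise, bound it by $\max(u,y^2)$. If $|y|>u^{1/2}/2$, this maximum is at most $4y^2\le16y^4/u$. If $|y|\le u^{1/2}/2<|z|$, it equals $u\le4w^2$. $\square$

**4.1 Theorem** *Let $X$ be given by (1.1), let Assumption 1.1 hold, and let $g,\tilde g$ be as in Section 2. Put $\rho_n=(x^2\wedge u_n^{1/2})*\nu_1$. Suppose that $u_n\to0$, $H_n\to\infty$ and*

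$$
H_n\delta_n\to0,\qquad\text{where }\ \delta_n:=\frac1n+\frac1{(nu_n)^2}+\rho_n .
\tag{4.8}
$$

*Then $\|V_n-\sigma^2\|\to0$ in probability. In particular, this holds with* (DF) *in place of (4.8).*

*Proof.* Take $n$ so large that $u_n\le1$, and split the jumps at the level $\varepsilon=u_n^{1/4}$. Then $X-X_0-M=B+N+A$, where

$$
N=x\mathbf 1_{\{|x|\le\varepsilon\}}*(\mu-\nu),\qquad
A=x\mathbf 1_{\{|x|>\varepsilon\}}*\mu-x\mathbf 1_{\{\varepsilon<|x|\le1\}}*\nu .
$$

With $D_i=I_i\times\{|x|>\varepsilon\}$, we have

$$
|\Delta_iA|\wedge1\le\mu(D_i)+\nu(D_i).
$$

Indeed, this is trivial if $\mu(D_i)\ge1$, and otherwise $|\Delta_iA|\le\nu(D_i)$. Put $w_i=|\Delta_iX-y_i|\wedge u_n^{1/2}$, so that $w_i\le|\Delta_iB|+|\Delta_iN|+(|\Delta_iA|\wedge u_n^{1/2})$. The square of the last term is at most $u_n^{1/2}(|\Delta_iA|\wedge1)$, and hence

$$
\frac13\sum_iw_i^2\le\frac1n\int_0^1b_s^2\,ds+\sum_i(\Delta_iN)^2+u_n^{1/2}\sum_i\big(\mu(D_i)+\nu(D_i)\big).
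$$

Because $\varepsilon^2=u_n^{1/2}$, the last two terms together have expectation

$$
\big(x^2\mathbf 1_{\{|x|\le\varepsilon\}}+2u_n^{1/2}\mathbf 1_{\{|x|>\varepsilon\}}\big)*\nu_1\le2\rho_n .
$$

Thus $\sum_iw_i^2=O_P(\delta_n)$. Apply Lemma 4.1 with $y=y_i$ and $z=\Delta_iX-y_i$, and sum over $i$. By Cauchy–Schwarz, (3.5) and $\delta_n\to0$,

$$
\sum_i|Y_i-y_i^2|\le2\Big(\sum_iy_i^2\Big)^{1/2}\Big(\sum_iw_i^2\Big)^{1/2}+4\sum_iw_i^2+\frac{16}{u_n}\sum_iy_i^4=O_P(\delta_n^{1/2}).
$$

Condition (4.8) now gives both (3.6) and $H_n=o(n)$, so Proposition 3.1 applies.

For the last assertion, (DF) implies $H_n\rho_n\to0$ and $H_n/(nu_n)\to0$. Since $H_n/n\le H_n/(nu_n)$ and $H_n/(nu_n)^2\le(H_n/(nu_n))^2$, condition (4.8) follows. $\square$

This completes the proof of Proposition 4.1 of Dare & Fengler (2017a).

### 4.2 Time-homogeneous Lévy jumps

The original proof treats the jumps as time-homogeneous. It uses the hypothesis on $\rho_n$ only to control the second moment of the jumps of size at most $2u_n^{1/2}$. Our argument also works with a hypothesis on that smaller quantity. This variant is not needed for Theorem 4.1.

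**4.1 Proposition** *Let $X$, $g$ and $\tilde g$ be as in Theorem 4.1, with Assumption 1.1 in force and $\nu(dt,dx)=F(dx)\,dt$. Suppose that $u_n\to0$, $H_n\to\infty$ and*

$$
H_n\gamma_n\to0,\qquad\text{where }\ \gamma_n:=\frac1{nu_n}+\int_{|x|\le2u_n^{1/2}}x^2\,F(dx).
$$

*Then $\|V_n-\sigma^2\|\to0$ in probability.*

*Proof.* Take $n$ so large that $\varepsilon:=2u_n^{1/2}\le1$, and define $N$ and $D_i$ with this $\varepsilon$. Put $\lambda_n=F(|x|>\varepsilon)$ and $c_n=\int_{\varepsilon<|x|\le1}x\,F(dx)$. Since $\int(x^2\wedge1)\,F(dx)<\infty$, both $\lambda_n$ and $c_n^2$ are at most $C/u_n$. Hence

$$
z_i:=\Delta_iB+\Delta_iN-c_n/n\quad\text{satisfies}\quad\sum_iz_i^2=O_P(\gamma_n).
$$

The return $\Delta_iX$ is $y_i+z_i$ plus $k_i:=\mu(D_i)$ jumps, each of absolute size above $\varepsilon$. We claim that

$$
|Y_i-y_i^2|\le2|y_iz_i|+4z_i^2+16y_i^4/u_n+y_i^2\mathbf 1_{\{k_i\ge1\}}+u_n\mathbf 1_{\{k_i\ge2\}} .
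$$

For $k_i=0$ this follows from Lemma 4.1, and for $k_i\ge2$ from $0\le Y_i\le u_n$. Let $k_i=1$. If $|y_i|$ and $|z_i|$ are at most $u_n^{1/2}/2$, then $Y_i=0$. Otherwise $Y_i\le u_n\le4z_i^2+16y_i^4/u_n$. This proves the claim.

As before, the first three terms sum to $O_P(\gamma_n^{1/2})$. Each $k_i$ is Poisson with mean $\lambda_n/n$, so

$$
\sum_iy_i^2\mathbf 1_{\{k_i\ge1\}}\le\Big(\sum_iy_i^4\Big)^{1/2}\Big(\sum_ik_i\Big)^{1/2}=O_P\big((nu_n)^{-1/2}\big),
$$

$$
u_n\sum_iP(k_i\ge2)\le u_n\lambda_n^2/n\le C/(nu_n).
$$

Thus $\sum_i|Y_i-y_i^2|=O_P(\gamma_n^{1/2})$. Since $H_n/n\le H_n\gamma_n\to0$, Proposition 3.1 applies. $\square$

**4.1 Remark** For compound Poisson jumps of absolute size above one, $\gamma_n=1/(nu_n)$ for large $n$. This recovers Lemma 4.1 of Dare & Fengler (2017a), with $H_n=o(nu_n)$ in place of $H_n=o(n^{1/2}u_n)$.

## 5 Conclusion

The consistency theorem reduces to three estimates. Discretizing and truncating the frame expansion costs $o(1)$ in $L^2[0,1]$, path by path. The Brownian fluctuations cost $O_P((H_n/n)^{1/2})$. The drift, the jumps and the threshold together cost $O_P((H_n\delta_n)^{1/2})$.

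The argument needs no separate finite activity stage, no modulus of continuity, no convergence theorem for frames and no earlier result on threshold estimators. It also removes the logarithm from the first condition in (DF) and replaces $H_n^2$ by $H_n$ in the second.
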